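\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\len}{\mathcal{L}}
\newcommand{\rQ}{\mathsf{Q}}
\newcommand{\rI}{\mathsf{I}}
\newcommand{\rA}{\mathsf{A}}

\title{Tight Exponents for Multi-Agent Path Finding for Large Agents:\\
Plan Length, and Running Time under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Multi-Agent Path Finding for Large Agents (LA-MAPF), $k$ labeled congruent disks move one at a time along the straight edges of an $n$-vertex graph drawn in the plane. Zhang, Kamiyama and Yoshiwatari showed that deciding solvability is PSPACE-complete. We determine the exponents behind this hardness. For every fixed $k$, the worst-case length of a shortest plan is $\Theta(n^k)$, already on plane graphs with horizontal and vertical edges. For every fixed $k\ge4$, the Strong Exponential Time Hypothesis (SETH) rules out time $O(n^{k-\varepsilon})$ on the same graphs, while $O(n^k)$ arithmetic operations suffice. When edges may cross, the worst-case length is $\binom nk^{1+o(1)}$ whenever $k/n$ is bounded away from $1$, and its maximum over $k$ is $2^{(1+o(1))n}$. The general problem can be solved in time $2^n$ up to polynomial factors, and under SETH the base $2$ cannot be lowered.
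\end{abstract}

\section{Introduction}

In Multi-Agent Path Finding (MAPF), agents standing on the vertices of a graph must reach their goal vertices without colliding. For point agents on an undirected graph with $n$ vertices, solvability can be decided in polynomial time, and $O(n^3)$ moves suffice for every solvable instance~\cite{KMS}.

MAPF for Large Agents (LA-MAPF)~\cite{Li} draws the graph in the plane and gives the agents a size. An agent can then be stopped by another agent that merely stands near its edge. Agafonov and Yakovlev~\cite{AY} proved that this makes the problem NP-hard for congruent disks.

Quantitative bounds are known for several related problems. For independent sets of size $k\ge3$ under token jumping, Bousquet, Durain, Pierron and Thomass\'e~\cite{BDPT} showed that the largest finite reconfiguration distance is $o(n^{k-1})$ and at least $n^{2\lfloor k/3\rfloor-o(1)}$. For unrestricted $k$, they constructed distances $\Omega(2^{n/5})$. Lampis~\cite{Lampis} studied the optimal exponent of the running time for reconfiguring independent sets of fixed size. In these works the conflicts form an arbitrary graph. In a geometric setting, Filtser, Goswami, Mitchell and Polishchuk~\cite{FGMP} proved a conditional quadratic lower bound for two agents that traverse two curves monotonically while staying apart.

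Zhang, Kamiyama and Yoshiwatari~\cite{ZKY} recently proved that LA-MAPF is PSPACE-complete, even on plane graphs whose edges are horizontal or vertical. Their upper bound searches through the at most $n^k$ configurations of the $k$ agents. Their reduction uses a number of agents proportional to $n$, and confines each agent to at most four vertices. It therefore leaves open how much of this search is needed, and how long a shortest plan can be.

\paragraph{Our Contribution.}
We show that both questions are governed by $\binom nk$, the number of possible sets of occupied vertices. Let $\len(n,k)$ be the maximum length of a shortest plan over all solvable instances with $n$ vertices and $k$ agents. As in~\cite{AY,ZKY}, the edges of a general instance may cross. Let $\len_\perp(n,k)$ be the same maximum over \emph{plane orthogonal} instances, whose edges are horizontal or vertical and do not cross.

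\begin{theorem}[Plan Length]\label{thm:length}
The following bounds hold.
\begin{enumerate}
\item[(a)] There is an absolute constant $c_0$ such that, for all $1\le k\le n/9$,
\[
 \Bigl(\frac{n}{5k}\Bigr)^k\le\len_\perp(n,k)\le\len(n,k)\le\Bigl(\frac{c_0n}{k}\Bigr)^k .
\]
\item[(b)] For every fixed $\delta>0$, we have $\len(n,k)=\binom nk^{1+o(1)}$ as $n\to\infty$, uniformly for $1\le k\le(1-\delta)n$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Running Time]\label{thm:time}
An instance $I$ of {\rm LA-MAPF} with encoding length $|I|$ can be decided in time $\binom nk|I|^{O(1)}$. For fixed $k$, a plane instance can be decided with $O(n^k)$ arithmetic operations. If the Strong Exponential Time Hypothesis {\rm(SETH)} holds, then the following are true for every $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] For every fixed $k\ge4$, there is no $O(n^{k-\varepsilon})$-time algorithm, even for plane orthogonal instances whose coordinates and radius are integers of $O(\log n)$ bits.
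\item[(b)] For every fixed rational $\alpha\in(0,1)$, there is no $\binom nk^{1-\varepsilon}|I|^{O(1)}$-time algorithm for general instances with $k=\lfloor\alpha n\rfloor$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
For fixed $k$, both $\len_\perp(n,k)$ and $\len(n,k)$ are $\Theta(n^k)$. Moreover, $\max_k\len(n,k)=2^{(1+o(1))n}$. General instances can be decided in time $2^n|I|^{O(1)}$, but not in time $(2-\varepsilon)^n|I|^{O(1)}$ for any $\varepsilon\in(0,1)$ unless {\rm SETH} fails.
\end{corollary}

Thus, for fixed $k$, the count $n^k$ used in~\cite{ZKY} is attained up to a constant factor on the restricted class considered there. When $k/n$ tends to a constant in $(0,1)$, that count can be lowered to $\binom nk^{1+o(1)}$ and no further.

The upper bounds (Section~\ref{sec:upper}) handle the labels by a permutation group, a method that goes back to~\cite{Wilson,KMS}. The lower bounds need three constructions. In Section~\ref{sec:tracks}, every few steps of one agent force the next agent to traverse its whole path. Recursions of this kind appear in the mountain climbing problem~\cite{GPY} and as the ``toll booths'' of~\cite{BDPT}. We realize one with congruent disks and without any auxiliary agent. In Section~\ref{sec:spiral}, the agents chase each other along spirals, and they deadlock unless the lanes they have chosen form an orthogonal tuple of vectors. In Section~\ref{sec:dense}, we simulate a machine while using almost every vertex as memory. The program is stored in the edges among a negligible number of vertices, and a memory vertex is read by moving an agent along an edge that passes over it. The control components generalize the one-hole wires of~\cite{ZKY}.

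\section{Preliminaries}

Graphs are finite and undirected. We write $[s]=\{1,\dots,s\}$, and $H$ denotes the binary entropy function. We use the standard estimates $(n/k)^k\le\binom nk\le(en/k)^k$, and $\log_2\binom nk=(H(\alpha)+o(1))n$ when $k/n\to\alpha$.

\subsection{LA-MAPF}

We use the model of~\cite{AY,ZKY}.

\begin{definition}[LA-MAPF]
An instance $I=(G,p,A,r,C_s,C_g)$ consists of a graph $G=(V,E)$ with $n$ vertices, an injective map $p:V\to\mathbb Q^2$, a set $A$ of $k$ agents, a rational radius $r>0$, and two vertex-feasible configurations $C_s,C_g$. A \emph{configuration} is a map $C:A\to V$. It is \emph{vertex-feasible} if the points $p(C(a))$ of any two agents are at distance at least $2r$. A \emph{move} takes one agent from its vertex $u$ to a neighbor $v$. It is allowed if every other agent is at distance at least $2r$ from the closed segment between $p(u)$ and $p(v)$. A \emph{plan} is a sequence of allowed moves from $C_s$ to $C_g$, and its \emph{length} is the number of moves. The problem asks whether a plan exists.
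\end{definition}

The reverse of an allowed move is allowed. By \emph{padding} we mean adding isolated vertices far from everything else, each of them either empty or holding an agent that is already at its goal. Padding does not affect the plans.

\subsection{Satisfiability and orthogonal vectors}

SETH~\cite{IP} states that for every $\varepsilon>0$ there is a $\kappa$ such that $\kappa$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\varepsilon)N})$.

\begin{definition}[$k$-OV]
Given sets $U_0,\dots,U_{k-1}$, each consisting of $m$ vectors in $\{0,1\}^d$, decide whether there are vectors $u^j\in U_j$ such that in every coordinate at least one of them is $0$. Such a tuple is called \emph{orthogonal}.
\end{definition}

We use two standard consequences of SETH.
\begin{itemize}
\item[(S1)] For fixed $k\ge2$ and $\varepsilon>0$, $k$-OV cannot be solved in time $O(m^{k-\varepsilon}d^{O(1)})$. This follows from the reduction of Williams~\cite{Williams}, with the variables split into $k$ groups.
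\item[(S2)] For every $\varepsilon>0$, there is a constant $c$ such that satisfiability of CNF formulas with $N$ variables and at most $cN$ occurrences of literals cannot be decided in time $O(2^{(1-\varepsilon)N})$. This follows from the sparsification lemma~\cite{IPZ}.
\end{itemize}

\section{Upper Bounds}\label{sec:upper}

We need two facts about a permutation group of degree $k$ given by generators. Membership can be tested in polynomial time~\cite{FHL}. For every generating set, each element of the group is a product of at most $\exp((1+o(1))\sqrt{k\ln k})$ generators and their inverses~\cite{BS}.

\begin{lemma}\label{lem:upper}
{\rm LA-MAPF} can be decided in time $\binom nk|I|^{O(1)}$, and
\[
\len(n,k)\le\binom nk\exp\Bigl(O\bigl(\sqrt{k\log(k+1)}\bigr)\Bigr).
\]
For fixed $k$, plane instances can be decided with $O(n^k)$ arithmetic operations.
\end{lemma}

\begin{proof}
Whether a move is allowed depends only on the set of occupied vertices. Explore the graph of occupied sets reachable from $C_s(A)$. It has at most $K=\binom nk$ nodes. Fix a spanning tree, and let $C_S$ be the configuration obtained from $C_s$ by following the tree path to the set $S$.

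For adjacent sets $S,S'$, the corresponding move transforms $C_S$ into $C_{S'}\circ\pi_{S,S'}$ for a unique permutation $\pi_{S,S'}$ of $A$. It therefore transforms $C_S\circ\rho$ into $C_{S'}\circ\pi_{S,S'}\circ\rho$, for every permutation $\rho$. The permutations $\pi_{S,S'}$ are closed under inversion. Let $\Gamma$ be the group they generate. Following the tree to $S$, moving to $S'$, and returning along the tree transforms $C_s\circ\rho$ into $C_s\circ\pi_{S,S'}\circ\rho$ in fewer than $2K$ moves. Hence the reachable configurations are exactly the $C_S\circ\rho$ with $S$ reachable and $\rho\in\Gamma$. If $\rho$ is a product of $t$ generators, then $(2t+1)K$ moves suffice. The length bound follows from~\cite{BS}.

To decide the instance, process the generators one at a time, and keep only those outside the group generated so far. At most $\log_2k!$ are kept, so every membership test takes polynomial time. Finally, check that $S=C_g(A)$ is reachable and that $C_S^{-1}\circ C_g\in\Gamma$.

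For the last claim, search the labeled configurations directly. There are at most $n^k$ configurations and $2k|E|n^{k-1}$ candidate moves. Each move is checked with $O(k)$ operations, and $|E|\le3n$.
\end{proof}

\section{Long Plans on Plane Orthogonal Graphs}\label{sec:tracks}

Fix $k\ge1$ and an odd integer $m\ge3$. We construct a solvable plane orthogonal instance with $3km$ vertices and agents $1,\dots,k$, in which every plan has at least $m^k$ moves.

\subsection{Tracks}

Put
\[
c=2k,\qquad q=2ck(c+1),\qquad h=2ckq,\qquad e_j=q-cj,\qquad g_j=e_j-2j\quad(j\in[k]).
\]
Then $q^2=(c+1)h$ and $0<g_j<e_j<q<h$. The \emph{track} of agent $j$ is the L-shaped curve
\[
\gamma_j(t)=\begin{cases}(jh+t,\;jh)&\text{if }0\le t\le e_j,\\ (jh,\;jh+|t|)&\text{if }-e_j\le t\le0.\end{cases}
\]
Points of non-consecutive tracks differ by at least $h$ in both coordinates, so their distance is at least $\sqrt2h$. For consecutive tracks, let $F_j(t,s)=\|\gamma_{j+1}(s)-\gamma_j(t)\|^2-2h^2$.

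\begin{lemma}\label{lem:tracks}
Let $1\le j<k$ and $\sigma\in\{1,-1\}$.
\begin{enumerate}
\item[(1)] $F_j(0,s)\ge0$ for all $s$.
\item[(2)] $F_j(\sigma t,-\sigma e_{j+1})\ge0$ for $0\le t\le e_j$.
\item[(3)] $F_j(\sigma t,\sigma s)\le-2h$ for $g_j\le t\le e_j$ and $-g_{j+1}\le s\le e_{j+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By reflection in the diagonal, we may assume that $\sigma=1$. For $t\ge0$,
\[
F_j(t,s)=\begin{cases}(h+s-t)^2-h^2&\text{if }s\ge0,\\ 2h(|s|-t)+s^2+t^2&\text{if }s\le0.\end{cases}
\]
This gives (1).

For (2), the function $F_j(t,-e_{j+1})$ decreases on $[0,e_j]$. Its value at $t=e_j$ is at least
\[
-2hc+2(q-ck)^2\ge-2hc+2q^2-4ckq=0 .
\]

For (3), suppose first that $s\le0$. Then $|s|-t\le g_{j+1}-g_j=-(c+2)$, so $F_j(t,s)\le-2h(c+2)+2q^2=-2h$. If $s\ge0$, then $-h\le s-t\le e_{j+1}-g_j=2j-c\le-2$, so $F_j(t,s)\le(h-2)^2-h^2\le-2h$.
\end{proof}

\subsection{The graph, and the start and goal configurations}

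Agent $j$ lives on a path $P_j$ that runs back and forth along its track (Figure~\ref{fig:track}). Let $\eta=1/(20m)$. For $i\in[m]$, the $i$th \emph{strand} is the path on the three vertices
\[
(jh,jh)+(i\eta,y_i),\qquad(jh,jh)+(i\eta,i\eta),\qquad(jh,jh)+(x_i,i\eta),
\]
where $y_1=x_m=e_j$ and all other $x_i,y_i$ equal $g_j$. We give these vertices the \emph{parameters} $-y_i$, $0$ and $x_i$, and call the middle one a \emph{corner}. For $i<m$, join strands $i$ and $i+1$ by an edge between their third vertices if $i$ is odd, and between their first vertices if $i$ is even. The resulting path $P_j$ has a negative end with parameter $-e_j$ and a positive end with parameter $e_j$. The union of the paths $P_j$ is plane and orthogonal.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.95, every node/.style={font=\small}]
\draw[gray,dashed] (0,3)--(0,0)--(3,0);
\draw[thick] (0.3,3)--(0.3,0.3)--(2.2,0.3)--(2.2,0.6)--(0.6,0.6)--(0.6,2.2)--(0.9,2.2)--(0.9,0.9)--(3,0.9);
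\foreach \x/\y in {0.3/3,0.3/0.3,2.2/0.3,2.2/0.6,0.6/0.6,0.6/2.2,0.9/2.2,0.9/0.9,3/0.9}
  \fill (\x,\y) circle (1.8pt);
\node[right] at (0.4,3) {negative end};
\node[right] at (3.1,0.9) {positive end};
\node[left] at (0,0) {$(jh,jh)$};
\end{tikzpicture}
\caption{The path $P_j$ for $m=3$ and its track (dashed). The offsets are exaggerated.}
\label{fig:track}
\end{figure}

Choose a rational $r$ with $\sqrt2h-0.5<2r<\sqrt2h-0.2$. A vertex of $P_j$ with parameter $t$ is within $0.1$ of $\gamma_j(t)$, and every point of an edge is within $0.1$ of the corresponding part of the track. Moreover, $\sqrt{2h^2-2h}<\sqrt2h-0.7$. Hence two agents do not collide if their track points are at distance at least $\sqrt2h$, and they do collide in the situation of Lemma~\ref{lem:tracks}(3).

Agent $j$ starts at the end of $P_j$ with sign $(-1)^j$, and its goal is the other end. Both configurations are vertex-feasible by Lemma~\ref{lem:tracks}(2).

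\subsection{Correctness}

\begin{lemma}\label{lem:long}
The instance has a plan, and every plan has at least $m^k$ moves.
\end{lemma}

\begin{proof}
We prove the following claim by downward induction on $j$. Suppose that agents $j,\dots,k$ stand at ends of alternating signs, and that agent $j-1$, if it exists, stands at a corner. Then agents $j,\dots,k$ can reach their opposite ends while the others stand still.

Let agent $j$ walk along $P_j$. If $j<k$, pause at every corner and apply the claim for $j+1$. The path changes arms exactly at its corners. So agent $j$ always moves on the arm whose sign is opposite to that of the end occupied by agent $j+1$. Its moves are allowed by Lemma~\ref{lem:tracks}(1) and (2). Since $m$ is odd, all later agents finish at their opposite ends. This proves the claim, and the case $j=1$ gives a plan.

Now consider any plan. A \emph{sweep} of agent $j$ is a time interval in which it goes from one end of $P_j$ to the other. A sweep contains $m$ intervals with disjoint interiors, in each of which agent $j$ goes from one end of a strand to its other end. When agent $j$ is at the end of a strand with sign $\sigma$, Lemma~\ref{lem:tracks}(3) excludes every vertex of $P_{j+1}$ except its end with sign $-\sigma$. Thus, for $j<k$, each of the $m$ intervals is a sweep of agent $j+1$. The whole plan is a sweep of agent $1$. Therefore agent $k$ makes $m^{k-1}$ sweeps with disjoint interiors, each containing at least $m$ moves.
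\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}(a)]
Let $m$ be the largest odd integer not exceeding $n/(3k)$. Then $m\ge3$ and $n/(3k)<m+2\le5m/3$, so $m\ge n/(5k)$. Apply Lemma~\ref{lem:long} and pad with empty vertices. The upper bound follows from Lemma~\ref{lem:upper}.
\end{proof}

\section{SETH-Hardness for a Fixed Number of Agents}\label{sec:spiral}

Fix $k\ge4$, and let $U_0,\dots,U_{k-1}$ be an instance of $k$-OV with $m$ vectors per set. Add $k$ zeros at both ends of every vector, and let $d$ be the new dimension. Put $M=km$, $\Delta=(k+d)M$, $\Lambda=8\Delta$ and $r=2\Delta$. The agents are $0,\dots,k-1$.

\subsection{Spirals}

Let $R=[0,2(k-3)\Lambda]\times[0,2\Lambda]$. Define $k$ points in counterclockwise order on its boundary by
\[
\gamma(t)=(2t\Lambda,0)\ \ (t=0,\dots,k-3),\qquad\gamma(k-2)=(2(k-3)\Lambda,2\Lambda),\qquad\gamma(k-1)=(0,2\Lambda).
\]
Extend $\gamma$ to a $k$-periodic map on $\mathbb R$ that is affine between consecutive integers. All points $\gamma(t)$ with $t\in\frac12\mathbb Z$ belong to $\Lambda\mathbb Z^2$.

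Number the sides of $R$ by $\sigma=0,1,2,\dots$ in the order in which $\gamma$ traverses them from time $0$, so that sides $\sigma$ and $\sigma+4$ coincide. For $i\in[M]$, consider the line parallel to side $\sigma$ that lies beyond this side at the \emph{offset} $\sigma M+i$. The $i$th \emph{spiral} starts at $(0,-i)$ and follows these lines for $\sigma=0,1,2,\dots$, turning where consecutive lines meet.

The spirals are simple and pairwise disjoint. Indeed, parallel pieces lie on different lines. Consider two perpendicular pieces with offsets $o$ and $o'$, where the side of the second follows the side of the first counterclockwise. Measured from the common corner of these sides, the first piece extends forward by $o+M$, and the second extends backward by $\max\{o'-M,0\}$. They meet only if $o'\le o+M$ and $o\le o'-M$. In that case they are consecutive pieces of one spiral.

\subsection{Lanes, and the start and goal configurations}

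Assign the spirals $jm+1,\dots,(j+1)m$ to the vectors of $U_j$. The \emph{lane} of $u\in U_j$ is the part of its spiral that runs alongside $\gamma$ during the interval $[j,j+d]$. It has a vertex with \emph{parameter} $t$ for every integer $t\in[j,j+d]$. It also has a vertex with parameter $j+c-\frac12$ for every coordinate $c\in[d]$ with $u_c=0$.

If $j<t<j+d$ and $\gamma(t)$ is a corner of $R$, the vertex with parameter $t$ is the corresponding bend of the spiral. Otherwise, it is the orthogonal projection of $\gamma(t)$ onto the piece along which the lane runs at time $t$. Consecutive vertices of a lane are adjacent.

The first vertices of the $m$ lanes of $U_j$ are consecutive integer points on a line. Join them into a path by unit edges, and do the same for their last vertices. These connecting edges create no crossings. Each lies on a line that meets $R$, whereas no piece of a spiral does, and pieces perpendicular to it have integer offsets. The graph is thus plane and orthogonal. It has $\Theta(md)$ vertices, its coordinates are integers of size $O(md)$, and it can be built in time $O(md)$.

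Agent $j$ starts at the first vertex of the first lane of $U_j$. Its goal is the last vertex of that lane.

\subsection{Correctness}

A vertex with parameter $t$ is within $\sqrt2\Delta$ of $\gamma(t)$. A point of $\Lambda\mathbb Z^2$ either lies on a given axis-parallel segment with endpoints in $\Lambda\mathbb Z^2$ or has distance at least $\Lambda$ from it. Also, $2\sqrt2\Delta<2r<\Lambda-2\sqrt2\Delta$. Hence the start and goal configurations are vertex-feasible, and a move between parameters $t\le t'$ is allowed exactly when no other agent has a parameter in $[t,t']+k\mathbb Z$.

Let $y_j$ be the current parameter of agent $j$. Since the agents cannot overtake each other, every reachable configuration satisfies
\begin{equation}\label{eq:order}
y_0<y_1<\dots<y_{k-1}<y_k:=y_0+k .
\end{equation}

\begin{lemma}\label{lem:ov}
The instance has a plan if and only if there is an orthogonal tuple.
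\end{lemma}

\begin{proof}
Let $z_j=y_j-j\in[0,d]$ be the progress of agent $j$.

Suppose that $u^0,\dots,u^{k-1}$ is an orthogonal tuple. Each agent first enters the lane of its vector. For $c=1,\dots,d$, we raise all progress values from $c-1$ to $c$ as follows. Choose $j$ with $u^j_c=0$, and advance agent $j$ by $\frac12$. Next advance the other agents by $1$ each, in the cyclic order $j-1,j-2,\dots,j+1$. Each of them moves to the place just vacated. Then advance agent $j$ by $\frac12$ again. After the last round, the agents reach their goals along the connecting edges.

Conversely, consider a plan. By~\eqref{eq:order}, we always have $|z_i-z_j|<k$. Let $\tau_1$ be the first time at which some agent has progress $d$. Let $\tau_0$ be the last earlier time at which some agent has progress $0$. Between these times, each agent $j$ stays in the lane of a single vector $u^j$.

Suppose that all these vectors have a $1$ in some coordinate $c$. Then $k<c\le d$, so every progress value is at most $c-1$ at time $\tau_0$. Consider the first later move that takes some $z_j$ above $c-1$. It occurs by time $\tau_1$. The lane of $u^j$ has no vertex with progress $c-\frac12$, so after this move $y_j=j+c$. But $y_{j+1}\le(j+1)+(c-1)=j+c$, which contradicts~\eqref{eq:order}. Hence the tuple is orthogonal.
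\end{proof}

An $O(n^{k-\varepsilon})$-time algorithm for these instances would therefore contradict (S1). This proves Theorem~\ref{thm:time}(a).

\section{Lower Bounds for a Linear Number of Agents}\label{sec:dense}

To reach $\binom nk^{1-o(1)}$ when $k$ is proportional to $n$, we cannot afford to lose a constant factor in the number of vertices. We simulate the following model, a variant of symmetric computation~\cite{LP}.

\begin{definition}[Machine]
Let $1\le w<L$, and let $\Sigma$ be the family of $w$-element subsets of $[L]$. A \emph{machine} has a memory $x\in\Sigma^B$ of $B$ \emph{blocks}, a set of states, and a set of instructions. An instruction $e$ specifies a block $\beta(e)$, two distinct states $q_0(e),q_1(e)$, and two symbols $\sigma_0(e),\sigma_1(e)\in\Sigma$. For $i\in\{0,1\}$, if the state is $q_i(e)$ and $x_{\beta(e)}=\sigma_i(e)$, then a \emph{step} may replace them by $q_{1-i}(e)$ and $\sigma_{1-i}(e)$. The machine \emph{accepts} if a given final state $q_f$ can be reached from a given initial state and memory.
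\end{definition}

\begin{lemma}[Simulation]\label{lem:sim}
Fix $L$, $w$ and $c\ge1$. From a machine with $B$ blocks, at most $cB$ states and at most $cB$ instructions, one can compute in polynomial time an instance of {\rm LA-MAPF} with the following properties.
\begin{enumerate}
\item[(1)] It has $BL$ vertices called \emph{cells}, exactly $Bw$ of which are initially occupied, and $5B+o(B)$ other vertices.
\item[(2)] It has a plan if and only if the machine accepts.
\item[(3)] Every plan is at least as long as a shortest accepting computation.
\end{enumerate}
\end{lemma}

The coefficient $5$ does not depend on $L$ or $c$, so almost all vertices are cells when $L$ is large. Sections~\ref{sec:proj}--\ref{sec:corr} prove the lemma.

\subsection{Projection to the plane}\label{sec:proj}

The next lemma lets us work with point agents in a space of high dimension.

\begin{lemma}\label{lem:proj}
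Let $G=(V,E)$ be a graph, and let $\varphi:V\to\mathbb Q^D$ give adjacent vertices distinct images. One can compute in polynomial time an injective map $p:V\to\mathbb Q^2$ and a rational radius $r$ with the following properties. A configuration is vertex-feasible if and only if the agents have distinct $\varphi$-images. A move along $uv$ is allowed if and only if no other agent has its image on the closed segment between $\varphi(u)$ and $\varphi(v)$.
\end{lemma}

\begin{proof}
After scaling, all coordinates are integers of absolute value at most some $T\ge1$. Put $b=8T^2+1$, index the coordinates by $0,\dots,D-1$, and define
\[
\pi(x)=\Bigl(\sum_ix_ib^i,\ \sum_ix_ib^{Di}\Bigr).
\]
A nonzero integer polynomial whose coefficients have absolute value less than $b$ does not vanish at $b$. Hence $\pi$ is injective on $\varphi(V)$. If $x$ and $y$ are differences of points of $\varphi(V)$, then
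\[
\det(\pi(x),\pi(y))=\sum_{i,j}(x_iy_j-y_ix_j)\,b^{i+Dj}.
\]
The exponents are distinct and the coefficients have absolute value at most $8T^2$. So the determinant vanishes only if $x$ and $y$ are linearly dependent. Thus $\pi$ keeps non-collinear triples of $\varphi(V)$ non-collinear. Being linear and injective on $\varphi(V)$, it also preserves the order of collinear triples.

The projected points have integer coordinates. Let $\rho\ge1$ be an integer bound on their pairwise distances. The distance from such a point to another one, or to a segment between two others, is either $0$ or at least $1/\rho$. Set $2r=1/(2\rho)$, and shift the $i$th vertex horizontally by $i/(5\rho|V|)$. The resulting map is injective. Distances that were $0$ are now less than $2r$, and all others exceed $2r$.
\end{proof}

From now on we identify vertices with their $\varphi$-images. A \emph{fresh} vector is a standard basis vector that has not been used before. We fix one fresh vector $z$. An unoccupied vertex is called a \emph{hole}.

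The graph will consist of a \emph{controller}, six \emph{dials}, $B$ \emph{memory stars} and a \emph{flag}, with no edges between different parts. The controller and each dial have exactly one hole. Some vertices of the controller are called \emph{junctions}, and each of them is placed at a fresh vector. The junctions include $J_0$, $J_1$, $J_f$, and one junction $W_\beta$ for each block $\beta$.

\subsection{Register gadgets}

Let $s=\lceil\sqrt{cB}\,\rceil+1$. Encode the states injectively by pairs in $[s]^2$, and do the same for the instructions and for the blocks. We use three \emph{registers} $\rQ$, $\rI$ and $\rA$, which hold a state, an instruction and a block. The \emph{key} of $\rQ$ is $J_1$. The key of $\rI$ and of $\rA$ is $J_0$.

Each register consists of two dials $X$ and $Y$. A dial $X$ with key $J$ has a \emph{center} at a fresh vector, and the vertices
\[
X_a=\xi_X+az,\qquad X'_a=2J-X_a\qquad(a\in[s]),
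\]
where $\xi_X$ is another fresh vector. Each $X'_a$ is adjacent to $X_a$ and to the center. Note that the key is the midpoint of every edge $X_aX'_a$.

The dial has \emph{value} $a$ if its hole is at $X_a$, and otherwise it has no value. A register has value $(a,b)$ if its two dials have values $a$ and $b$.

\subsection{Test gadgets and memory}

Consider a register with dials $X,Y$, and a set $R\subseteq[s]^2$. A \emph{test for $R$} between junctions $J$ and $J'$ is the following part of the controller. It has a vertex $u$ at a fresh vector, adjacent to $J$. For every $(a,b)\in R$, it contains the path $u,\,u_a,\,v_{b-a},\,J'$, where
\[
u_a=2X_a-u,\qquad v_{b-a}=2Y_b-u_a=u+2(\xi_Y-\xi_X)+2(b-a)z .
\]
Vertices with the same name are shared among these paths. The midpoint of $uu_a$ is $X_a$, and the midpoint of $u_av_{b-a}$ is $Y_b$. A test has at most $3s$ vertices besides $J$ and $J'$, although $R$ may be any subset of $[s]^2$.

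For each $\ell\in[L]$ there is one \emph{read test} $Z_\ell$. It is a test on $\rA$ whose set $R$ consists of the codes of all blocks. If block $\beta$ has code $(a,b)$, we place the cell $(\beta,\ell)$ on the edge $u_av_{b-a}$ of $Z_\ell$, at the point
\[
\Bigl(1-\frac1s\Bigr)u_a+\frac1sY_b .
\]
This does not subdivide the edge, and the cell does not belong to the controller.

The $L$ cells of block $\beta$ are adjacent to a \emph{hub} $h_\beta$, which has the same image as the junction $W_\beta$. These $L+1$ vertices form a memory star, which holds $w$ agents. When the hub is empty, the occupied cells define a symbol $x_\beta\in\Sigma$.

\subsection{The controller}

We regard a test for $R$ as the statement that its register has a value in $R$. We regard $Z_\ell$ as the statement that $\rA$ holds a block $\beta$ whose cell $(\beta,\ell)$ is empty. A formula built from such statements with $\wedge$ and $\vee$ gives a network between two junctions. Conjunction is series composition through a new junction, disjunction is parallel composition, and each occurrence of a statement gets its own test.

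Let $f$ map instructions to $[s]^2$, and let $\mathsf R$ be $\rQ$ or $\rA$. Write the elements of $[s]^2$ with $O(\log s)$ bits. The formula
\[
[\mathsf R=f(\rI)]\ :=\ \bigwedge_t\ \bigvee_{\nu\in\{0,1\}}\bigl([\mathrm{bit}_t(\mathsf R)=\nu]\wedge[\mathrm{bit}_t(f(\rI))=\nu]\bigr)
\]
consists of $O(\log s)$ tests, because each bracket concerns a single register. Here and below, a bracket concerning $\rI$ is false unless $\rI$ holds an instruction. Put $E_i=[\rQ=q_i(\rI)]$ and
\[
\Phi=[\rA=\beta(\rI)]\wedge(E_0\vee E_1)\wedge\bigwedge_{\ell\in[L]}\Bigl(Z_\ell\vee\bigl(E_0\wedge[\ell\in\sigma_0(\rI)]\bigr)\vee\bigl(E_1\wedge[\ell\in\sigma_1(\rI)]\bigr)\Bigr).
\]
Each $Z_\ell$ occurs exactly once, as required.

At most one of $E_0,E_1$ holds. If $E_i$ holds, the last part of $\Phi$ says that the occupied cells of the addressed block form a subset of $\sigma_i(\rI)$. When the hub is empty, both sets have $w$ elements, so they are equal. Thus, when all hubs are empty,
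\begin{equation}\label{eq:phi}
\Phi\iff\text{there are $e$ and $i$ with }\ \rI=e,\ \ \rA=\beta(e),\ \ \rQ=q_i(e),\ \ x_{\beta(e)}=\sigma_i(e).
\end{equation}

The controller consists of:
\begin{itemize}
\item the network for $\Phi$ between $J_0$ and $J_1$;
\item for every block $\beta$, a test for $\rA=\beta$ between $J_1$ and $W_\beta$;
\item a test for $\rQ=q_f$ between $J_0$ and $J_f$.
\end{itemize}
Finally, the flag is a single edge from a fresh vector $F$ to $F'=2J_f-F$. It holds one agent.

\begin{lemma}[Incidences]\label{lem:inc}
Distinct vertices have distinct images, except for the pairs $h_\beta,W_\beta$. The only vertices in the relative interior of an edge are:
\begin{enumerate}
\item[(1)] the key of $X$ on $X_aX'_a$, and $J_f$ on $FF'$;
\item[(2)] in a test, $X_a$ on $uu_a$ and $Y_b$ on $u_av_{b-a}$;
\item[(3)] in $Z_\ell$, the cell $(\beta,\ell)$ on $u_av_{b-a}$, where $\beta$ has code $(a,b)$.
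\end{enumerate}
\end{lemma}

\begin{proof}
Fix a test, and consider the coordinate of its fresh vector $u$. This coordinate is $1$ at $u$ and at the $v_t$, it is $-1$ at the $u_a$, and it is $-(1-1/s)$ at the cells of this test, if there are any. It is $0$ at every other vertex.

The $\xi_Y$-coordinate distinguishes $u$ from the $v_t$. The $z$-coordinate distinguishes the $v_t$ from each other, and the $u_a$ from each other. It also distinguishes the cells, since for code $(a,b)$ it equals $(2(s-1)a+b)/s$. The vertices that have coordinate $0$ for every test are the junctions, hubs, dial vertices and flag vertices. By their definitions, these are distinct apart from the pairs $h_\beta,W_\beta$.

Along $uu_a$ and along $u_av_{b-a}$, the $u$-coordinate changes affinely between $1$ and $-1$. An interior vertex therefore has $u$-coordinate $0$ or $-(1-1/s)$. In the first case it is the midpoint. In the second case it is a cell of this test. No cell lies on $uu_a$, because cells have a nonzero $\xi_Y$-coordinate. On $u_av_{b-a}$, the only point with this $u$-coordinate is the cell listed in (3).

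Next consider the coordinate of a junction or a center. At vertices it takes only the values $0$, $1$ and $2$, and it equals $1$ only at the image of that junction or center. Along each edge in (1), such a coordinate runs from $0$ to $2$, so only the midpoint is an interior vertex. Every remaining edge is incident to a junction, a center or a hub. The corresponding coordinate runs from $1$ to $0$ along it, so it has no interior vertex.
\end{proof}

Apply Lemma~\ref{lem:proj}. By Lemma~\ref{lem:inc}, the instance obeys the following rules, in which ``the hole'' means the hole of the controller.
\begin{itemize}
\item[(R1)] A dial can acquire or lose a value only while the hole is at its key. At such a time, it can be set to any value.
\item[(R2)] The hub $h_\beta$ can be occupied, and the agents of its star can move, only while the hole is at $W_\beta$. At such a time, any symbol can be written by passing agents through the hub one at a time. The hole can leave $W_\beta$ exactly when the hub is empty.
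\item[(R3)] The flag agent can move exactly when the hole is at $J_f$.
\item[(R4)] With dial values and memory fixed and all hubs empty, the hole can pass through a test, in either direction, exactly when its statement is true.
\end{itemize}
For (R4), an edge $uu_a$ is usable only if $X$ has value $a$. From $u_a$, an edge to $v_{b-a}$ exists and is usable exactly when $(a,b)\in R$, the dial $Y$ has value $b$, and, in a read test, the cell on this edge is empty. It follows that the hole can pass through the network of a formula exactly when the formula is true.

\subsection{Start and goal configurations, and size}

In $C_s$, the hole of the controller is at $J_0$. The register $\rQ$ holds the initial state, and $\rI$ and $\rA$ hold arbitrary values. The cells hold the initial memory, the hubs are empty, and the flag agent is at $F$. In $C_g$, the flag agent is at $F'$, and every other agent is at its start vertex. Both configurations are vertex-feasible.

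Besides its $L$ cells, each block contributes five vertices: $h_\beta$, $W_\beta$, and the three vertices of the test for $\rA=\beta$. The rest of the graph consists of the dials, the flag, and $O(L\log s)$ tests with their junctions. It has $O(Ls\log s)=o(B)$ vertices. The dimension is $O(B)$, and all coordinates are multiples of $1/s$ of size $O(s)$. Hence the construction takes polynomial time, and Lemma~\ref{lem:sim}(1) holds.

\subsection{Correctness}\label{sec:corr}

\begin{lemma}\label{lem:complete}
If the machine accepts, then the instance has a plan.
\end{lemma}

\begin{proof}
We simulate a step with instruction $e$, starting with the hole at $J_0$. Set $\rI=e$ and $\rA=\beta(e)$. By~\eqref{eq:phi}, the hole can pass to $J_1$, and then to $W_{\beta(e)}$. Write the new symbol, return the hole to $J_1$, and set $\rQ$ to the new state. Now~\eqref{eq:phi} holds with the other value of $i$, so the hole can return to $J_0$.

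Once $\rQ=q_f$, move the hole to $J_f$ and the flag agent to $F'$. Then undo all the other moves in reverse order, as in Bennett's method~\cite{Bennett}. This is possible because neither flag vertex lies on another edge. Every labeled agent other than the flag agent returns to its start vertex.
\end{proof}

\begin{lemma}\label{lem:sound}
If the instance has a plan of length $t$, then the machine accepts within $t$ steps.
\end{lemma}

\begin{proof}
A \emph{crossing} is a minimal time interval in which the hole goes from $J_0$ to $J_1$ (forward) or from $J_1$ to $J_0$ (backward). Forward and backward crossings alternate, beginning with a forward one. Each test outside the network for $\Phi$ is attached to the rest of the controller only at $J_0$ or only at $J_1$. So during a crossing the hole stays in this network, and it is at $J_0$ or $J_1$ only at the first and last instants. By (R1) and (R2), the dial values and the memory are constant during the crossing, and the hubs are empty. By (R4), $\Phi$ holds. We associate with the crossing the state in $\rQ$ and the memory $x$.

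Before the first crossing, and after a backward crossing until the next crossing, the hole visits neither $J_1$ nor any $W_\beta$. Hence $\rQ$ and the memory do not change in these periods.

Between a forward crossing and the next backward crossing, the hole does not visit $J_0$. Hence $\rI=e$ and $\rA=\beta(e)$ do not change. By (R4), the hole cannot reach $W_\beta$ for any $\beta\ne\beta(e)$, so only block $\beta(e)$ can change. Since~\eqref{eq:phi} holds at both crossings with the same $e$, the associated state and memory either stay the same or change by one step of the machine.

At some time the flag agent moves, so the hole is at $J_f$. It came there from $J_0$ through the test for $\rQ=q_f$, after an even number of crossings. The pairs of crossings up to this time therefore give an accepting computation of at most $t$ steps.
\end{proof}

Lemmas~\ref{lem:complete} and~\ref{lem:sound} complete the proof of Lemma~\ref{lem:sim}.

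\subsection{Counting and satisfiability}

Fix $\alpha\in(0,1)$, and put $c_1=\lceil8/\min\{\alpha,1-\alpha\}\rceil$. For a large constant $L$, let $w=\lfloor\alpha L\rfloor$ and $g=\binom Lw$. We identify $\Sigma$ with $\{0,\dots,g-1\}$. Then
\begin{equation}\label{eq:rate}
\frac{\lfloor\log_2g\rfloor}{L+c_1}\longrightarrow H(\alpha)\qquad(L\to\infty).
\end{equation}
For large $B$, the instance of Lemma~\ref{lem:sim} has at most $B(\alpha L+6)$ agents and at most $B((1-\alpha)L+7)$ holes. Suppose that $B=\lfloor n/(L+c_1)\rfloor$ and $k=(\alpha+o(1))n$. Then $k\ge B(\alpha L+8)-o(B)$ and $n-k\ge B((1-\alpha)L+8)-o(B)$. So, for large $n$, the instance can be padded to exactly $n$ vertices and $k$ agents.

We write an instruction as $(q_0,\ \beta:\sigma_0\to\sigma_1,\ q_1)$.

\begin{proof}[Proof of Theorem~\ref{thm:length}(b)]
By passing to subsequences, it suffices to prove that $\log\len(n,k)/\log\binom nk\to1$ whenever $n\to\infty$ and $k/n\to\alpha\in[0,1)$. If $\alpha=0$, then by Theorem~\ref{thm:length}(a) both logarithms are $k(\log(n/k)+O(1))$, and $\log(n/k)\to\infty$.

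Let $\alpha>0$. Lemma~\ref{lem:upper} gives $\log_2\len(n,k)\le(H(\alpha)+o(1))n$. For the lower bound, take the machine with states $f_1,\dots,f_{B+1}$ and $d_1,\dots,d_B$, and with the instructions
\begin{align*}
&(f_i,\ i:g-1\to0,\ f_{i+1})&&(i\in[B]),\\
&(f_i,\ i:\sigma\to\sigma+1,\ d_i)&&(i\in[B],\ 0\le\sigma<g-1),\\
&(d_{i+1},\ i:0\to0,\ d_i)&&(i\in[B-1]),\\
&(d_1,\ 1:\sigma\to\sigma,\ f_1)&&(\sigma\in\Sigma).
\end{align*}
It starts in $f_1$ with all blocks $0$, and its final state is $f_{B+1}$.

Orient every instruction from left to right. Then each pair of a state and a memory has at most one successor and at most one predecessor. In particular, the predecessor of a pair with state $d_i$ is determined by the symbol in block $i$. So these pairs form disjoint directed paths and cycles. The forward run from the initial pair counts in base $g$. It visits state $f_1$ with each of the $g^B$ memories and then reaches $f_{B+1}$. A pair with state $f_{B+1}$ has no successor, so the component of the initial pair is a path with no other such pair. Hence the machine accepts, and every accepting computation has at least $g^B$ steps.

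Lemma~\ref{lem:sim} and padding give $\len(n,k)\ge g^{\lfloor n/(L+c_1)\rfloor}$ for large $n$. Since $L$ can be arbitrarily large, \eqref{eq:rate} yields $\log_2\len(n,k)\ge(H(\alpha)-o(1))n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}(b)]
Suppose that such an algorithm exists for some $\alpha$ and $\varepsilon$. By~\eqref{eq:rate}, we can fix $L$ so that $b=\lfloor\log_2g\rfloor$ satisfies $H(\alpha)(L+c_1)/b\le1+\varepsilon/2$. This choice depends only on $\alpha$ and $\varepsilon$.

Let $c$ be any constant. Consider a CNF formula with $N$ variables, $m$ nonempty clauses and at most $cN$ occurrences of literals. Divide the variables into $B=\lceil N/b\rceil$ groups of size at most $b$. Fix a surjection $\Sigma\to\{0,1\}^b$, so that a symbol in block $\beta$ assigns values to the $\beta$th group.

The machine has states $t_0,\dots,t_{B+m}$. It starts in $t_0$ with all blocks $0$, and its final state is $t_{B+m}$. For every block $\beta$ and symbol $\sigma$, it has the instruction $(t_{\beta-1},\ \beta:0\to\sigma,\ t_\beta)$. Whenever the symbol $\sigma$ in block $\beta$ makes a literal of the $j$th clause true, it also has the instruction $(t_{B+j-1},\ \beta:\sigma\to\sigma,\ t_{B+j})$. There are $O(B)$ states and instructions.

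A satisfying assignment gives an accepting computation. Conversely, after the last visit of an accepting computation to $t_B$, the memory is constant and an instruction for every clause is applied. That memory therefore satisfies the formula.

Apply Lemma~\ref{lem:sim}, and pad to $n=B(L+c_1)$ vertices and $k=\lfloor\alpha n\rfloor$ agents. Then $\binom nk\le2^{(1+\varepsilon/2+o(1))N}$. The assumed algorithm decides the formula in time
\[
2^{(1-\varepsilon)(1+\varepsilon/2+o(1))N}N^{O(1)}=O\bigl(2^{(1-\varepsilon/2)N}\bigr).
\]
Since $c$ was arbitrary, this contradicts (S2).
\end{proof}

The algorithms in Theorem~\ref{thm:time} are given by Lemma~\ref{lem:upper}. The first statement of Corollary~\ref{cor} follows from Theorem~\ref{thm:length}(a). The others follow from Lemma~\ref{lem:upper} and the case $k=\lfloor n/2\rfloor$ of Theorems~\ref{thm:length}(b) and~\ref{thm:time}(b).

\section{Conclusion}

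Shortest plans in LA-MAPF can have length $\binom nk^{1-o(1)}$ whenever $k/n$ is bounded away from $1$. Under SETH, exhaustive search has the optimal exponent both for a fixed number $k\ge4$ of agents on plane orthogonal graphs and for every fixed rational density in $(0,1)$ on general graphs.

Our results do not determine the optimal running time on plane graphs with two or three agents. The construction of Section~\ref{sec:dense} uses crossing edges and coordinates with polynomially many bits. For plane graphs, Theorem~\ref{thm:length}(a) and Lemma~\ref{lem:upper} show that the maximum length of a shortest plan is $2^{\Theta(n)}$, and the exact base remains open.

\end{document}
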